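# On the sharp order of the flatness condition for nonincreasing densities in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_1,\dots,\mu_N$ be absolutely continuous probability measures on $[0,1]^d$, and let $C$ be the sum of their means. For $d=1$ and nonincreasing densities, the inequality $C\ge1$ is known to guarantee a transport plan concentrated on $\{x_1+\dots+x_N=C\}$. We find, up to absolute constants, what replaces the number $1$ in dimension $d$. If the densities are nonincreasing in each coordinate, such a plan may fail to exist when all coordinates of $C$ exceed any given $K<(d+1)/2$, and it always exists when they are at least $10^{11}d$. For mixtures of uniform measures on boxes with a vertex at the origin, the corresponding bounds are $\sqrt{3d}/4$ and $224\sqrt d$. The counterexamples have equal marginals with full support.

**Keywords** Multimarginal optimal transportation · Repulsive harmonic cost · Joint mixability · Vector balancing

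## 1 Introduction

### 1.1 Flat tuples and the repulsive harmonic cost

Let $\mu_1,\dots,\mu_N$ be compactly supported probability measures on $\mathbb R^d$ with means $\mathbb E(\mu_k)$, and put $C=\mathbb E(\mu_1)+\dots+\mathbb E(\mu_N)$. The tuple is called *flat*, or *jointly mixable*, if there are random vectors $X_k\sim\mu_k$ with $X_1+\dots+X_N=C$. Since
$$-\sum_{i,k}|x_i-x_k|^2=2\Big|\sum_kx_k\Big|^2-2N\sum_k|x_k|^2,$$
their joint law then solves the multimarginal Monge–Kantorovich problem with the repulsive harmonic cost [3].

Zimin [18] poses the question of flatness in $\mathbb R^d$ and answers it for nonincreasing densities on the line. The same criterion had been obtained by B. Wang and R. Wang [16, Theorem 3.2].

**Theorem A** ([16], [18]). *Let each $\mu_k$ be an absolutely continuous probability measure on $\mathbb R$ with support $[l_k,r_k]$ and with a density that is nonincreasing there. The tuple is flat if and only if $r_k-l_k\le C-(l_1+\dots+l_N)$ for all $k$.*

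We ask how much of this theorem survives for $d\ge2$. The argument of [18] uses two descriptions of its marginals: they have nonincreasing densities, and they are mixtures of uniform measures on segments with a common left end. In $\mathbb R^d$ these descriptions give different classes:

- $\mathcal D^d$ consists of the probability measures on $[0,1]^d$ with a density that is nonincreasing in each coordinate;
- $\mathcal U^d\subset\mathcal D^d$ consists of the mixtures of uniform measures on boxes $[0,t_1]\times\dots\times[0,t_d]$, where $t\in(0,1]^d$.

Call $\min_jC_j$ the *margin* of a tuple. For a class $\mathcal F$, let $K(\mathcal F)$ be the supremum of the margins of nonflat tuples, of any length, with entries in $\mathcal F$. Theorem A gives $K(\mathcal D^1)=K(\mathcal U^1)=1$. Our results determine both constants in every dimension, up to absolute factors.

**Theorem 1.1.** *For every $d\ge1$,*
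$$\frac{d+1}2\le K(\mathcal D^d)\le10^{11}d.$$

**Theorem 1.2.** *For every $d\ge1$,*
$$\frac{\sqrt{3d}}4\le K(\mathcal U^d)\le224\sqrt d.$$

Both lower bounds hold already for tuples of equal measures with support $[0,1]^d$.

To compare with Theorem A, suppose that $\mu_k$ has a coordinatewise nonincreasing density on a box $[l_k,r_k]\subset\mathbb R^d$. After translating the measures and rescaling the axes, Theorem 1.1 says that the coordinatewise inequalities
$$K\,(r_k-l_k)\le C-(l_1+\dots+l_N),\qquad k=1,\dots,N,$$
imply flatness when $K>10^{11}d$, and do not imply it when $K<(d+1)/2$. Thus the criterion of Theorem A fails for every $d\ge2$, and it has to be strengthened by a factor of exact order $d$. No bounds on the densities are assumed. We have not optimized the constants, and we do not know whether $K(\mathcal D^d)=(d+1)/2$ for $d\ge2$.

Section 2 contains the examples. They rest on the fact that the sum of the coordinates has relative fluctuations of order $1/d$ on a simplex and $1/\sqrt d$ on a cube. In Section 3 we prove Theorem 1.2 by choosing binary digits one after another. Section 4 shows that cutting sets by hyperplanes can move their total mean in most directions (Proposition 4.1). This lets us select one component from each of many mixtures without changing the total mean (Proposition 4.4). In Section 5 we repeat this selection on finer and finer grids and remove the last error with Theorem A.

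### 1.2 Connection with other results

Theorem A for equal marginals goes back to [15]. For $d\ge2$, R. Wang [17, Section 2.5] notes the scarcity of results and refers to the early work [12]. Copies of the uniform measure on a cube are treated in [3], and Keevash and Lim [6] prove flatness for triples of uniform measures on suitable slices of a cube. We know of no earlier condition on the means that implies flatness throughout $\mathcal D^d$ or $\mathcal U^d$ for $d\ge2$. In statistics these classes are known as block-decreasing densities and scale mixtures of uniform densities [10].

Our tools come from discrepancy theory. Theorem 1.1 uses Banaszczyk's theorem [2] and the halving method of Lovász, Spencer and Vesztergombi [7]. The Shapley–Folkman lemma is combined with vector balancing in [1] as well, and the freezing of a martingale in Proposition 4.1 is in the spirit of [8]. Reis [11] balances vectors lying in a given zonotope, whereas we balance vectors of the cube into a zonoid determined by the marginals. Lemma 5.1 is related to the results of [9] on sums of uniform variables.

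The upper bound in Theorem 1.2 uses the signing theorem behind the proof of the Komlós conjecture by Guo, Fang and Lu [5]. Its convex order forms, and their use for sampling with exact marginals, are due to Ercan [4]. Lemmas 3.1 and 3.2 are variants of his results and are not claimed as new.

## 2 Nonflat tuples with a large margin

### 2.1 Notation and preliminaries

For a set $A$ of positive volume $|A|$, we write $\lambda[A]$ for the uniform probability measure on $A$. The coordinatewise product of vectors is $x\circ y$. The letter $G$ denotes a standard Gaussian vector, and $\xi$ a uniform element of $\{-1,1\}^d$.

We write $Y\le_{cx}Y'$ if $\mathsf E\varphi(Y)\le\mathsf E\varphi(Y')$ for all convex $\varphi$. By Strassen's theorem [14], there is then a coupling with $\mathsf E(Y'\mid Y)=Y$.

Flat tuples of measures on a fixed compact set are closed under weak limits, and those with a given $C$ form a convex compact set. We also use two classical results.

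**Shapley–Folkman lemma** [13]. *If $S_1,\dots,S_n\subset\mathbb R^p$, then every point of $\sum_k\operatorname{conv}S_k$ is a sum $\sum_ky_k$ with $y_k\in\operatorname{conv}S_k$ for all $k$ and $y_k\in S_k$ for all but at most $p$ indices.*

**Banaszczyk's theorem** [2]. *If $W\subset\mathbb R^p$ is a convex body with $\mathsf P(G\in W)\ge1/2$ and $|v_i|\le1/5$ for $i=1,\dots,n$, then $\sum_i\varepsilon_iv_i\in W$ for some signs $\varepsilon_i$.*

### 2.2 The examples

**Proposition 2.1.** *Let $0<K<(d+1)/2$. For all large $N$ there is $\mu\in\mathcal D^d$ with support $[0,1]^d$ such that $N$ copies of $\mu$ form a nonflat tuple with margin greater than $K$.*

*Proof.* Put $\epsilon=Kd/N$ and $\Delta=\{x\ge0:x_1+\dots+x_d\le\epsilon\}$. For $0<\theta<1$ let
$$\mu=\frac\theta N\,\lambda\big[[0,1]^d\big]+\Big(1-\frac\theta N\Big)\lambda[\Delta].$$
For large $N$ this measure belongs to $\mathcal D^d$, and
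$$C_j=\frac\theta2+\Big(1-\frac\theta N\Big)\frac{Kd}{d+1}.$$
Since $\frac12+\frac{Kd}{d+1}>K$, we can fix $\theta<1$ so that $C_j>K$ for all large $N$.

Under any coupling, all $X_k$ lie in $\Delta$ with probability at least $1-\theta>0$. On that event the coordinates of $\sum_kX_k$ add up to at most $N\epsilon=Kd<\sum_jC_j$. Hence the tuple is not flat. ∎

**Proposition 2.2.** *Let $1/4<K<\sqrt{3d}/4$. For all large $N$ there is $\mu\in\mathcal U^d$ with support $[0,1]^d$ such that $N$ copies of $\mu$ form a nonflat tuple with margin $K$.*

*Proof.* Let $\mu$ be the law of $TU$. Here $U$ is uniform on $[0,1]^d$, and the independent scalar $T$ equals $1$ with probability $1/(2N)$ and $\epsilon=(4K-1)/(2N-1)$ otherwise. Then $N\,\mathsf ET=2K$, so the margin is $K$.

Suppose that the tuple is flat. Enlarging the probability space, write $X_k=T_kU_k$, where each pair $(T_k,U_k)$ is distributed as $(T,U)$. Put $Z_k=\sum_j(U_{kj}-\frac12)$, and let $n$ be the number of indices with $T_k=1$. Adding all coordinates in the identity $\sum_kX_k=C$ gives
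$$(1-\epsilon)\Big(n-\frac12\Big)\frac d2=-\sum_kT_kZ_k.$$
We have $|n-\frac12|\ge\frac12$ and $\mathsf E|T_kZ_k|\le\mathsf ET\sqrt{d/12}$. Therefore $(1-\epsilon)d/4\le2K\sqrt{d/12}$, that is, $K\ge(1-\epsilon)\sqrt{3d}/4$. This is false for large $N$. ∎

## 3 Mixtures of uniform measures on boxes

### 3.1 Rounding in convex order

For a density $\rho$, let $V_u(\rho)$ be the total variation of its distributional derivative in the direction $u$.

**Theorem B** ([5, Corollary 2.3 and Lemma 2.4]). *Let $Q=-Q$ be a bounded open convex subset of $\mathbb R^d$ that carries a probability density $\rho$ with $V_u(\rho)\le|u|/3$ for all $u$. Then any finitely many vectors of norm at most $1$ have a signed sum in $Q$. Moreover, the density $\rho_0(x)=16^{-d}\prod_j\cos^2(\pi x_j/32)$ on $(-16,16)^d$ satisfies $V_u(\rho_0)\le\sqrt{2\pi}\,|u|/16$.*

**Lemma 3.1.** *If $|v_i|\le1$ for $i=1,\dots,n$, there is a random sign vector $\varepsilon$, distributed as $-\varepsilon$, such that $\sum_i\varepsilon_iv_i\le_{cx}32\xi$.*

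*Proof.* By the minimax theorem and compactness, it suffices to find a suitable symmetric law for one convex function $\varphi$ at a time. We may assume that $\varphi$ is even and $\varphi(0)=0$, so that $\varphi\ge0$.

Let $a>\mathsf E\varphi(32\xi)$ and $X\sim\rho_0$. The coordinates of $X$ are independent, centered and bounded by $16$. Hence $\mathsf E\varphi(X)\le\mathsf E\varphi(16\xi)<a/2$, and the set $Q=\{\varphi<a\}\cap(-16,16)^d$ has $\rho_0$-measure at least $1/2$.

Both $\rho_0$ and $\rho_0\mathbf 1_Q$ are log-concave, so on each line their variation is twice their supremum. Thus $V_u(\rho_0\mathbf 1_Q)\le V_u(\rho_0)\le|u|/6$. Theorem B, applied to the normalized restriction, gives signs with $\varphi(\sum_i\varepsilon_iv_i)<a$. Let $a$ decrease to $\mathsf E\varphi(32\xi)$, and give the resulting $\varepsilon$ and $-\varepsilon$ probability $1/2$ each. ∎

In the rest of this section $b=32\sqrt d$.

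**Lemma 3.2.** *Any probability measures $\eta_1,\dots,\eta_n$ on $[0,1]^d$ have a coupling $(Y_k)$ such that $\sum_k(Y_k-\mathsf EY_k)\le_{cx}b\xi$. In particular, all coordinates of this sum lie in $[-b,b]$.*

*Proof.* By weak approximation, assume that each $\eta_k$ is the empirical measure of a list of $2^m$ points. Split every list into pairs $(y_i,y_i')$. Apply Lemma 3.1 to the vectors $(y_i-y_i')/\sqrt d$ from all lists together, and keep $y_i$ or $y_i'$ according to $\varepsilon_i$.

Each sign is fair, so the expected empirical measure of every list is unchanged. The sum of the averages of the lists changes by $2^{-m}\sum_i\varepsilon_i(y_i-y_i')$. After $m$ such steps the lists are single points $Y_k\sim\eta_k$. The total change is a combination, with weights $2^{-m},\dots,2^{-1}$, of random vectors dominated by $b\xi$. By convexity it is also dominated by $b\xi$. ∎

We shall use the following consequence of Strassen's theorem.

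$(*)$ *Let $e\le_{cx}a\xi$ take finitely many values, and let $w_j\ge a$ for all $j$. Then there are probability measures $\eta_e$ on $\{-1,1\}^d$ such that $w\circ\mathbb E(\eta_e)=-e$ and the average of $\eta_e$ over $e$ is uniform.*

Indeed, take a coupling with $\mathsf E(a\xi\mid e)=e$, and multiply the coordinates $\xi_j$ by independent signs with means $-a/w_j$. The resulting vector is still uniform, and $\eta_e$ is its conditional law given $e$.

### 3.2 Proof of Theorem 1.2

The lower bound is Proposition 2.2. For the upper bound, let $\mu_k\in\mathcal U^d$ have margin at least $7b=224\sqrt d$. Thus $\mu_k$ is the law of $T_k\circ U_k$, with $U_k$ uniform on the cube and independent of $T_k$. Rounding $T_k$ upwards to a fine grid and passing to the limit, we may assume that $T_k$ takes finitely many values.

Apply Lemma 3.2 to the uniform laws on the two-point sets $\{0,\mathbb E(\mu_k)\}$. Any outcome gives a partition of the indices into $I_1$ and $I_2$ such that, in each part, the means add up to at least $C_j/2-b$ in coordinate $j$.

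We construct $T_k$ at stage $0$ and sign vectors $\xi_{k,n}$ at stage $n\ge1$. Put
$$X_k^{(n)}=T_k\circ\Big(\tfrac12\mathbf 1+\sum_{r=1}^n2^{-r-1}\xi_{k,r}\Big).$$
Let $\mathcal F_n$ be generated by stages $0,\dots,n$, and let $\mathcal F_{-1}$ be trivial. We maintain the following properties.

1. Given $\mathcal F_{n-1}$, the variables of stage $n$ in the two parts are independent.
2. We have $\sum_kX_k^{(n)}=C+e_{1,n}+e_{2,n}$. Here $e_{i,n}$ is determined by $\mathcal F_{n-1}$ and stage $n$ of $I_i$, and $e_{i,n}\le_{cx}2^{-n}b\xi$ conditionally on $\mathcal F_{n-1}$.

At stage $0$, couple the $T_k$ within each part by Lemma 3.2, independently for the two parts. Put $e_{i,0}=\frac12\sum_{k\in I_i}(T_k-\mathsf ET_k)$ and $w_i=\sum_{k\in I_i}T_k$. Since $\mathsf ET_k=2\mathbb E(\mu_k)$, the $j$th coordinate of $w_i$ is at least $C_j-3b\ge4b$.

Suppose that stage $n$ is complete, and let $\{i,i'\}=\{1,2\}$. Let $\mathcal G_i$ be generated by $\mathcal F_{n-1}$ and stage $n$ of $I_i$. Conditionally on $\mathcal G_i$, the vector $w_i$ is fixed and $e_{i',n}\le_{cx}2^{-n}b\xi$. By $(*)$ there is an $\mathcal F_n$-measurable law $\eta_i$ on $\{-1,1\}^d$ such that
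$$2^{-n-2}w_i\circ\mathbb E(\eta_i)=-e_{i',n},\qquad \mathsf E(\eta_i\mid\mathcal G_i)\text{ is uniform}.$$

Conditionally on $\mathcal F_n$, give each $\xi_{k,n+1}$, $k\in I_i$, the law $\eta_i$. Couple these vectors by applying Lemma 3.2 to $T_k\circ(\mathbf 1+\xi_{k,n+1})/2$, independently for the two parts. Both properties then hold at stage $n+1$ with
$$e_{i,n+1}=2^{-n-2}\sum_{k\in I_i}T_k\circ\big(\xi_{k,n+1}-\mathbb E(\eta_i)\big).$$

For $k\in I_i$, the vector $\xi_{k,n+1}$ is uniform given $\mathcal G_i$. It is therefore independent of $(T_k,\xi_{k,1},\dots,\xi_{k,n})$. Consequently $X_k^{(n)}$ converges to a random vector with law $\mu_k$. By property 2, the limits add up to $C$. ∎

## 4 Halves of sets and selection of components

### 4.1 A Gaussian estimate

For a Borel set $A\subset[0,1]^d$ of positive volume, let $\ell_j^A(x)$ be the length of the section of $A$ by the line through $x$ parallel to the $j$th axis. Put
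$$\kappa_j(A)=\int\ell_j^A\,d\lambda[A].$$

**Proposition 4.1.** *Suppose that $\sum_{k=1}^n\kappa_j(A_k)\ge H>0$ for every $j$. Let $Z$ be the set of vectors $\sum_k\int x\,\psi_k\,d\lambda[A_k]$, where $|\psi_k|\le1$ and $\int\psi_k\,d\lambda[A_k]=0$. Then*
$$\mathsf P\Big(\frac{HG}{384\sqrt d}\in Z\Big)\ge0.95.$$

*Proof.* Let $\Omega$ be the disjoint union of the $A_k$, with the measure $\nu=\sum_k\lambda[A_k]$. Let $\ell_j$ equal $\ell_j^{A_k}$ on $A_k$. Put $H_j=\int\ell_j\,d\nu\ge H$, $p_j=\ell_j/H_j$ and $q=(p_1+\dots+p_d)/d$. The measures $\pi_j=p_j\nu$ and $q\nu$ have mass one.

*Moving one coordinate.* Let $E\subset\Omega$ satisfy $\pi_j(E)\ge1/2$. Consider a section of some $A_k$ in direction $j$. Let $\ell$ be its length, and let $\alpha\ell$ be the length of its part in $E$. Put $a=1$ on the upper half of that part, $a=-1$ on the lower half, and $a=0$ elsewhere. Along the section, $\int a\,dx_j=0$ and $\int x_ja\,dx_j\ge\alpha^2\ell^2/4$.

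It follows that $a$ has mean zero on every $A_k$, and that $\int xa\,d\nu$ is parallel to the $j$th basis vector $\mathbf e_j$. Its $j$th coordinate is at least
$$\frac{H_j}4\int\alpha^2\,d\pi_j\ge\frac{H_j}4\,\pi_j(E)^2\ge\frac H{16}.$$
Multiplying $a$ by a constant in $(0,1]$, we obtain
$$|a|\le\mathbf 1_E,\qquad\int xa\,d\nu=\frac H{16}\,\mathbf e_j.\tag{1}$$

*Moving all coordinates.* Let $m_j(x)$ be the least integer $m\ge0$ with $p_j(x)\le4^{m+1}q(x)$. For almost every $x$, at most $d4^{-m}$ indices $j$ have $m_j(x)=m$. In particular, only levels with $4^m\le d$ occur.

Put $b_m=4\sqrt d\,2^{-m/2}$, and start with functions $Y_m=0$ on $\Omega$. At step $j=1,\dots,d$, let $E_j$ be the set of points $x$ with $|Y_{m_j(x)}(x)|\le b_{m_j(x)}$. If $\pi_j(E_j)\ge1/2$, let $a_j$ be the function (1) for $E=E_j$. Otherwise put $a_j=0$. Then add $G_ja_j(x)$ to $Y_{m_j(x)}(x)$.

From now on $Y_m$ denotes the final value. Each $a_j$ depends only on $G_1,\dots,G_{j-1}$, so $\mathsf E\exp(sY_m(x))\le\exp(s^2d4^{-m}/2)$ for all $s$. Hence
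$$\mathsf P\big(|Y_m(x)|>b_m\big)\le2\exp(-8\cdot2^m).$$
A value that leaves $[-b_m,b_m]$ is never changed again. Therefore, for all $j$ simultaneously,
$$\pi_j(\Omega\setminus E_j)\le F:=\sum_m4^{m+1}\int\mathbf 1\{|Y_m|>b_m\}\,q\,d\nu.$$
We have $\mathsf EF\le\sum_m8\cdot4^m\exp(-8\cdot2^m)<0.003$. The fourth moment gives $\mathsf P(\max_j|G_j|>3d^{1/4})\le1/27$. So, with probability at least $0.95$, both $F\le1/2$ and $\max_j|G_j|\le3d^{1/4}$.

On this event every $a_j$ satisfies (1). For the levels that occur,
$$|Y_m|\le b_m+3d^{1/4}\le7\sqrt d\,2^{-m/2}.$$
Thus $|\sum_jG_ja_j|=|\sum_mY_m|\le24\sqrt d$. The function $\psi=\sum_jG_ja_j/(24\sqrt d)$ shows that $HG/(384\sqrt d)\in Z$. ∎

For a unit vector $\theta$, let $A^\theta=\{x\in A:\langle\theta,x\rangle\ge t\}$, where $t$ is chosen so that $|A^\theta|=|A|/2$. We call $A^\theta$ a *half* of $A$. Note that $\lambda[A^\theta]+\lambda[A^{-\theta}]=2\lambda[A]$.

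**Corollary 4.2.** *In the setting of Proposition 4.1, put $z(\theta)=\sum_k\big(\mathbb E(\lambda[A_k^\theta])-\mathbb E(\lambda[A_k])\big)$. There is a finite set $\Theta=-\Theta$ of unit vectors such that $HG/(384\sqrt d)\in\operatorname{conv}z(\Theta)$ with probability at least $0.9$.*

*Proof.* Let $t_k$ be the threshold defining $A_k^\theta$. For every $z\in Z$,
$$\langle\theta,z\rangle=\sum_k\int(\langle\theta,x\rangle-t_k)\psi_k\,d\lambda[A_k]\le\sum_k\int|\langle\theta,x\rangle-t_k|\,d\lambda[A_k]=\langle\theta,z(\theta)\rangle.$$
So $Z$ lies in the closed convex hull of the points $z(\theta)$. The boundary of this hull is a null set, and its interior is exhausted by an increasing sequence of polytopes $\operatorname{conv}z(\Theta)$. ∎

### 4.2 Selection of components

In the next lemma the last coordinate plays the role of a cost.

**Lemma 4.3.** *Let $S_1,\dots,S_n\subset\mathbb R^p\times\mathbb R$ be finite sets whose projections to $\mathbb R^p$ have diameter at most $r$, where $r>0$. Let $W=-W\subset\mathbb R^p\times\mathbb R$ be convex and compact, and suppose that its projection contains $5rG$ with probability at least $1/2$. Then*
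$$\sum_k\operatorname{conv}S_k\subset\sum_kS_k+W+\{0\}\times[0,\infty).$$

*Proof.* The right side is closed. So it suffices to consider a point $y$ that is a sum of averages of lists of $2^m$ points, one list from each $S_k$. Split the lists into pairs $(y_i,y_i')$. By Banaszczyk's theorem there are signs such that
$$\sum_i\varepsilon_i(y_i-y_i')=w+(0,t),\qquad w\in W.$$
Reversing all signs if necessary, assume that $t\le0$. Keep $y_i$ or $y_i'$ according to $\varepsilon_i$. The sum of the averages of the shorter lists is $\tilde y=y+2^{-m}(w+(0,t))$. Hence $y\in\tilde y+2^{-m}W+\{0\}\times[0,\infty)$. Iterate, using $\sum_{m\ge1}2^{-m}=1$. ∎

Fix continuous functions $f_1,\dots,f_N$ on $[0,1]^d$. For tuples of probability measures on the cube, write $\vec\nu\,'\preceq\vec\nu$ if
$$\sum_k\mathbb E(\nu_k')=\sum_k\mathbb E(\nu_k)\qquad\text{and}\qquad\sum_k\int f_k\,d\nu_k'\le\sum_k\int f_k\,d\nu_k.$$

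A *lottery* for a measure $\nu$ is a random outcome $o$ that specifies a probability measure $\nu_o$, with $\mathsf E\nu_o=\nu$, and a *label* $u_o\in[0,1]^{3d}$. Some outcomes are *marked*. A marked outcome must have the form $\nu_o=\lambda[A]$, and we then put $\kappa_o=(\kappa_1(A),\dots,\kappa_d(A))$. For the other outcomes we put $\kappa_o=0$.

**Proposition 4.4.** *Let a lottery be given for each of $\nu_1,\dots,\nu_N$, and let $\delta>0$. Suppose that:*

- *within each lottery, the means $\mathbb E(\nu_o)$ lie in a cube of side $\delta$, and $\kappa_o\in[0,\delta]^d$;*
- *the sum over all lotteries of $\mathsf E\kappa_o$ is at least $4000d\delta$ in every coordinate.*

*Then there are outcomes $o_1,\dots,o_N$, one from each lottery, and a tuple $\vec\nu\,'\preceq\vec\nu$ such that:*

1. *for each $k$, either $\nu_k'=\nu_{o_k}$, or $o_k$ is marked and $\nu_k'$ is a finite mixture of uniform measures on halves of its set;*
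2. *every coordinate of $\sum_ku_{o_k}$ differs by at most $\tau=40d^{3/4}$ from the same coordinate of the sum of the expected labels.*

*Proof.* To an outcome $o$ of the $k$th lottery attach the vector
$$\Big(\delta^{-1}\mathbb E(\nu_o),\ u_o,\ \int f_k\,d\nu_o,\ \kappa_o\Big)\in\mathbb R^{5d+1}.$$
Its expectation lies in the convex hull of its values. By the Shapley–Folkman lemma we can preserve the sum of these expectations while replacing all lotteries by single outcomes, except for at most $6d$. The exceptional lotteries are replaced by lotteries with finitely many of their original outcomes.

Let $J$ be the set of nonexceptional indices with marked outcomes, and let $A_k$, $k\in J$, be their sets. Then $\sum_{k\in J}\kappa_j(A_k)\ge3840d\delta$ for every $j$. Apply Corollary 4.2 with $H=3840d\delta$, and put
$$c(\theta)=\sum_{k\in J}\int f_k\,d\big(\lambda[A_k^\theta]-\lambda[A_k]\big),$$
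$$W=\operatorname{conv}\big\{(\delta^{-1}z(\theta),0,c(\theta)):\theta\in\Theta\big\}+\{0\}\times[-\tau,\tau]^{3d}\times\{0\}.$$
This set is symmetric because $z$ and $c$ are odd. By the fourth moment, $3d$ standard Gaussian variables all lie in $[-4d^{1/4},4d^{1/4}]$ with probability at least $1-9/256$. Hence the projection of $W$ to $\mathbb R^{4d}$ contains $10\sqrt d\,G$ with probability greater than $1/2$.

Apply Lemma 4.3 with $r=2\sqrt d$ to the exceptional lotteries, dropping the coordinates $\kappa_o$. It gives one outcome in each of them and a point $w\in W$. Let $\alpha_\theta$ be the convex weights in a representation of $w$. Put $\nu_k'=\sum_\theta\alpha_\theta\lambda[A_k^\theta]$ for $k\in J$, and $\nu_k'=\nu_{o_k}$ for the other indices.

The change in the measures with $k\in J$ supplies exactly the mean and cost coordinates of $w$. Thus $\vec\nu\,'\preceq\vec\nu$. The label coordinates of $w$ lie in $[-\tau,\tau]$, which gives assertion 2. ∎

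## 5 Flatness of tuples with coordinatewise nonincreasing densities

### 5.1 Boxes absorb a small error

All boxes below have sides parallel to the axes.

**Lemma 5.1.** *Let $B_1,\dots,B_n$ be boxes with sides at most $h$, whose $j$th sides have total length at least $7dh$ for every $j$. Let each coordinate of a random vector $Y$ take values in an interval of length $h$. Then the tuple $(\operatorname{law}Y,\lambda[B_1],\dots,\lambda[B_n])$ is flat.*

*Proof.* We first show that a scalar variable with values in an interval of length $h$ forms a flat tuple with uniform measures on segments $[0,t_k]$, provided that $t_k\le h$ and $t=\sum_kt_k\ge4h$.

Every bounded law is a mixture of laws with the same mean and at most two atoms. A constant is covered by Theorem A. So let the variable take values $y_+>y_-$ with probabilities $p$ and $1-p$. Put $g=y_+-y_-$ and $\alpha=2g/t\le1/2$. Give the $k$th uniform variable the conditional law
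$$(1-\alpha)\lambda[0,t_k]+\alpha\lambda[0,pt_k]\ \text{ on }y_+,\qquad(1-\alpha)\lambda[0,t_k]+\alpha\lambda[pt_k,t_k]\ \text{ on }y_-.$$
These laws average to $\lambda[0,t_k]$. The conditional means add up to $t/2-(1-p)g$ and $t/2+pg$ respectively, and $y_++t/2-(1-p)g=y_-+t/2+pg$. Since $(1-\alpha)t/2\ge h$, Theorem A applies to the first family and, after reflection, to the second. This proves the scalar statement.

Now let the coordinates $1,\dots,d$ choose boxes cyclically, coordinate $j$ always taking a remaining box with the longest $j$th side. In direction $j$, each choice of $j$ is at least as long as the next $d-1$ boxes chosen, and fewer than $d$ boxes precede its first choice. So $j$ receives boxes with total $j$th side at least $6h$. Keep a subfamily $P_j$ with total $j$th side in $[4h,5h]$. The families $P_j$ are disjoint, and the boxes outside $P_j$ have total $j$th side at least $2h$.

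By the scalar statement, the $j$th coordinates of the boxes in $P_j$ can be coupled with $Y_j$ so that the sum is constant. Do this for all $j$, conditionally independently given $Y$. By Theorem A, the $j$th coordinates of the boxes outside $P_j$ can be coupled with a constant sum. Do this independently of everything else, and independently for different $j$.

In each box at most one coordinate depends on $Y$. Its coordinates are therefore independent and uniform, and the total sum is constant. ∎

### 5.2 Refinement of the marginals

In this subsection $\mu_1,\dots,\mu_N\in\mathcal D^d$ have margin at least $10^{11}d$, and the functions $f_k$ are fixed. A *cell* is a Borel set of positive volume whose nonempty sections by lines parallel to the axes are intervals. Halves of cells are cells, and so are intersections of cells with boxes when they have positive volume.

Put $L=4^8$, let $n_*$ be the least integer with $L^{n_*}\ge d(d+1)$, and put $M_n=20\cdot4^{n_*-n}$. Then $M_0\le100d^{1/4}$, so
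$$M_n\ge20\quad\text{and}\quad M_n\tau\le4000d\qquad(0\le n\le n_*).\tag{2}$$
For a cell $A$ and $s\in(0,1]^d$ define
$$\beta_{n,j}(A,s)=s_j\int\min\Big(M_n,\frac{L^{-n}s_j}{\ell_j^A}\Big)\,d\lambda[A].$$
This quantity is large when many sections of $A$ are much shorter than $L^{-n}s_j$.

**Proposition 5.2.** *There are disjoint sets of indices $I$ and $R$, and vectors $s_k\in(0,1]^d$ for $k\in I\cup R$, such that*
$$S_j:=\sum_{k\in I}s_{kj}\ge\frac{C_j}5,\qquad\sum_{k\in R}s_{kj}\ge\frac{C_j}{20}\qquad(j=1,\dots,d),$$
*and such that for each $n=0,\dots,n_*$ some tuple $\vec\nu\preceq\vec\mu$ has the following properties.*

1. *For $k\in R$, the measure $\nu_k$ is uniform on a box with sides $s_{kj}/d$. For $k\notin I\cup R$, it is a Dirac measure.*
2. *For $k\in I$, there is a cell $A_k$ inside a box $Q_k$ with sides $L^{-n}s_{kj}$. The measure $\nu_k$ is $\lambda[A_k]$ or a finite mixture of uniform measures on halves of $A_k$.*
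3. *For every $j$, we have $\sum_{k\in I}\beta_{n,j}(A_k,s_k)\le10S_j$.*

*Proof.* We use induction on $n$.

*The case $n=0$.* The superlevel sets of the density represent $\mu_k$ as a mixture of measures $\lambda[D]$, where $D\subset(0,1)^d$ contains, with each point, all coordinatewise smaller points. Such a set differs from its interior by a null set, so we take $D$ open.

Define a lottery for $\mu_k$ as follows. Draw $D$ and then $x\sim\lambda[D]$. Let $Q=\prod_j(s_j,2s_j]$ be the box containing $x$ in which all $s_j$ are powers of $2$. Then $x_j/2\le s_j<x_j$. Toss a fair coin.

- On heads, take the marked outcome $\lambda[A]$, where $A=D\cap Q$. Its label is $(s,\beta_0(A,s)/M_0,0)$.
- On tails, divide $Q$ into $d^d$ congruent boxes, and let $B$ be the one containing $x$. If $B\subset D$, take $\lambda[B]$ with label $(0,0,s)$. Otherwise take the Dirac measure at $x$ with label $0$.

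Let $(0,T)$ be a section of $D$ in direction $j$, and let $\sigma$ be the power of $2$ with $\sigma<T\le2\sigma$. The cells $A$ cut this section into $(\sigma,T)$, $(\sigma/2,\sigma]$, $(\sigma/4,\sigma/2]$, and so on. Therefore
$$\int_0^T\frac{s_j^2}{\ell_j^A}\,dx_j=\frac43\sigma^2\le\frac83\int_0^Tx_j\,dx_j,$$
$$\int_0^T\ell_j^A\,dx_j=(T-\sigma)^2+\frac{\sigma^2}3\ge\frac12\int_0^Tx_j\,dx_j.$$
Moreover, $B\subset D$ whenever $(1+1/d)x\in D$. By scaling, such points carry the fraction $(1+1/d)^{-d-1}\ge1/4$ of the integral $\int_Dx_j\,dx$.

Sum over $k$, taking the coin into account. In coordinate $j$ we obtain the following expected totals:

- the first part of the labels is at least $C_j/4$;
- the second part is at most $4C_j/(3M_0)$;
- the third part is at least $C_j/16$;
- the total of $\kappa_o$ is at least $C_j/4$.

Thus Proposition 4.4 applies with $\delta=1$. Let $I$ consist of the indices whose selected outcomes are marked, and let $R$ consist of those whose outcomes are boxes $B$. Then
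$$S_j\ge\frac{C_j}4-\tau\ge\frac{C_j}5,\qquad\sum_{k\in R}s_{kj}\ge\frac{C_j}{16}-\tau\ge\frac{C_j}{20}.$$
By (2), the sum in property 3 is at most $4C_j/3+4000d\le2C_j\le10S_j$.

*From $n$ to $n+1$.* For $k\notin I$, use the lottery with one unmarked outcome and label $0$. For $k\in I$, draw a component $\lambda[A']$ of $\nu_k$, so that $A'$ is $A_k$ or one of its halves. Divide $Q_k$ into $L^d$ congruent boxes and choose one of them, $Q'$, with probability $|A'\cap Q'|/|A'|$. The outcome is $\lambda[A'']$, where $A''=A'\cap Q'$. It is marked and has label $(0,\beta_{n+1}(A'',s_k)/M_{n+1},0)$.

Fix $j$ and put $h_k=L^{-n-1}s_{kj}$. On a line in direction $j$, let $\ell\ge\ell'>0$ be the lengths of the sections of $A_k$ and $A'$. The section of $A'$ is an interval, so the grid cuts it into at most $\ell'/h_k+2$ parts. The function $h_k/\ell_j^{A''}$ has integral $h_k$ over each part. Hence the integral of $\min(M_{n+1},h_k/\ell_j^{A''})$ over this section is at most
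$$\ell'+\min(M_{n+1}\ell,\,2h_k)\le\ell'+\frac\ell4\min\Big(M_n,\frac{L^{-n}s_{kj}}\ell\Big).$$
Integrate over the lines and divide by $|A'|\ge|A_k|/2$. This gives
$$\mathsf E\,\beta_{n+1,j}(A'',s_k)\le s_{kj}+\tfrac12\beta_{n,j}(A_k,s_k),$$
and therefore
$$\sum_{k\in I}\mathsf E\,\beta_{n+1,j}(A'',s_k)\le6S_j.\tag{3}$$

Choose $k\in I$ with probability $s_{kj}/S_j$, then its outcome $A''$, and then $x\sim\lambda[A'']$. By (3), Markov's inequality and $M_{n+1}>12$, we have $\ell_j^{A''}(x)\ge h_k/12$ with probability at least $1/2$. Consequently
$$\sum_{k\in I}\mathsf E\,\kappa_j(A'')\ge\frac{L^{-n-1}S_j}{24}\ge\frac{C_j}{120L}\,L^{-n}\ge4000d\,L^{-n}.$$
So Proposition 4.4 applies with $\delta=L^{-n}$. The resulting tuple has properties 1 and 2 for $n+1$. By (2) and (3), the sum in property 3 is at most $6S_j+4000d\le10S_j$. ∎

### 5.3 Proof of the main theorem

We now complete the proof of Theorem 1.1. The lower bound is Proposition 2.1. For the upper bound we must show that every tuple $\vec\mu$ from $\mathcal D^d$ with margin at least $10^{11}d$ is flat.

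Suppose that it is not. Flat tuples on the cube with total mean $C$ form a nonempty convex compact set. By the Hahn–Banach theorem, there are continuous functions $f_k$ such that
$$\sum_k\int f_k\,d\mu_k<\sum_k\int f_k\,d\nu_k\tag{4}$$
for every tuple $\vec\nu$ in this set.

Use these functions to define $\preceq$, and take the tuple $\vec\nu$ given by Proposition 5.2 for $n=n_*$. For $k\in I$, the box $Q_k$ has sides at most $1/(d(d+1))$.

Apply the Shapley–Folkman lemma to the sets $\{(x,f_k(x)):x\in Q_k\}\subset\mathbb R^{d+1}$, $k\in I$. It replaces all but $d+1$ of the measures $\nu_k$, $k\in I$, by Dirac measures, and the rest by measures on their boxes $Q_k$. The total mean and the total cost do not change, so the new tuple still satisfies $\vec\nu\preceq\vec\mu$.

Let $Y$ be the sum of independent random vectors with laws $\nu_k$, $k\notin R$. Each coordinate of $Y$ takes values in an interval of length $h=1/d$. The boxes indexed by $R$ have sides at most $h$, and their $j$th sides have total length at least $hC_j/20\ge7dh$. By Lemma 5.1, uniform random vectors in these boxes can be coupled with $Y$, and hence with its summands, so that the total sum is constant.

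Thus $\vec\nu$ is flat and $\vec\nu\preceq\vec\mu$, which contradicts (4). ∎
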